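# One Sample per Round Suffices for Online Resource Allocation with Replenishable Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online resource allocation in which an action may draw down some of $m$ budgets while refilling others, no budget may ever be negative, and storage may be capped. The $T$ inputs are independent, with unknown and unrelated distributions, and the agent sees one sample from each in advance. Rewards lie in $[-1,1]$, consumption vectors have Euclidean norm at most $D\ge1$, and any request can be declined. We give a polynomial-time algorithm that never overdraws a budget. From an initial budget of $\widetilde O(D/\varepsilon^2)$ per resource, it earns with high probability a $1-O(\varepsilon)$ fraction of the expected hindsight optimum, minus $\widetilde O(D/\varepsilon)$. The horizon enters only through logarithms, and no replenishment rate is assumed. For consumption in $[-1,1]^m$, the budget $\widetilde O(\sqrt m/\varepsilon^2)$ is optimal up to logarithms, even for known distributions. The result extends to adversarial sequences fixed in advance when a random $p$-fraction is previewed, with the budget and additive loss multiplied by $\widetilde O(1/p)$. In contrast, an agent given only the optimal value and spending plan needs budget $\Omega(\sqrt T)$.

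## 1 Introduction

In *Online Resource Allocation* (ORA), an agent observes a request, with the reward and consumption of each way of serving it, and must act before seeing the next one. Chiefari, Stradi and Marchesi [1] let actions *replenish* resources as well as consume them. They assume an initial budget $\rho T$ and a void action that restores $\beta$ units of every resource. For i.i.d. inputs and known $\beta$ they obtain regret $O(m\sqrt T/(\rho+\beta))$. For adversarial inputs they obtain, up to the same error, a fraction $(\rho+\beta)/(1+\beta)$ of the unconstrained optimum.

Their motivating examples, inventories and energy markets, have two features that these bounds do not reach. First, such systems are not stationary: a battery is useful because supply and demand occur at different times. Second, their stock is tiny compared with their turnover, and waiting need not restore it. Then $\rho+\beta\ll1/\sqrt T$, and both bounds are vacuous.

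An operator usually has a record of an earlier season. For monotone budgets, one such record is known to be enough [2]. We ask:

> *Does one sample per round suffice for near-optimal allocation when a small budget must be spent and rebuilt arbitrarily many times?*

We show that it does, and that up to logarithms it needs no more budget than full knowledge of the distributions does.

### 1.1 Original Contribution

Let $B$ be the initial budget of each resource, and let $D\ge1$ bound the Euclidean norm of every consumption vector. Thus $D=\sqrt m$ in the model of [1], and $D=\sqrt d$ if each action changes at most $d$ budgets by at most one unit. Rewards lie in $[-1,1]$, so replenishing may cost money. The benchmark obeys the same budget and storage constraints as the agent.

- **Stochastic setting (Theorem 4.5).** For independent inputs and one sample per round, a budget of $\widetilde O(D/\varepsilon^2)$ yields reward $(1-O(\varepsilon))\mathrm{OPT}-\widetilde O(D/\varepsilon)$ with high probability. The loss is measured against net reward, however large the turnover.
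- **Adversarial setting (Theorem 4.6).** For a sequence fixed in advance, previewing each round with probability $p$ gives the same guarantee with $D/p$ in place of $D$.
- **Lower bounds (Theorems 4.7 and 4.8).** With consumption in $[-1,1]^m$, budget $\Omega(\sqrt m/\varepsilon^2)$ is necessary even for known distributions. If the sample is replaced by the optimal value and a spending plan accurate to one unit, a constant ratio requires $B=\Omega(\sqrt T)$, already for $m=4$.

**Table 1.** Stochastic guarantees. The rows assume different information. The result of [2] also allows unbounded nonnegative rewards and uses posted prices.

| | Inputs | Replenishment | Budget | Guarantee |
|---|---|---|---|---|
| [1] | i.i.d., no sample | yes | $\rho T$ | regret $O\big(m\sqrt T/(\rho+\beta)\big)$ |
| [2] | independent, one sample | no | $\mathrm{poly}(\log(mT)/\varepsilon)$ | $(1-\varepsilon)\mathrm{OPT}$ |
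| This work | independent, one sample | yes, with storage caps | $\widetilde O(D/\varepsilon^2)$ | $(1-\varepsilon)\mathrm{OPT}-\widetilde O(D/\varepsilon)$ |

### 1.2 Technical Challenges

With monotone budgets, total consumption is at most $B$ and fluctuates by about $\sqrt B$, so a small reserve absorbs estimation errors. With replenishment, the errors can be of order $\sqrt T$ and must be cancelled by feedback. The method of [2] estimates a spending plan and then follows it. Theorem 4.8 shows that a plan alone cannot work here.

Our feedback slightly changes the probability of accepting each action, as in the self-balancing walk [3]. Such feedback needs unbiased errors, along directions that do not react to those errors. But a feasible plan must be *fitted* to the sample, and fitting makes every decision depend on every sample point.

We separate these requirements into three stages. The first learns which actions to propose from the samples of other rounds. Its proposals may be far from feasible, but a small reweighting repairs them. The second finds such weights along a random order, which keeps the plan unbiased. The third tracks the plan online. Its error splits into three martingales, running backward in time, along the random order, and forward in time.

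### 1.3 Related works

**Allocation from samples.** Balseiro et al. [4] pace one budget from a single sample. Ghuge, Singla and Wang [2] handle general monotone ORA, and theirs is the closest result to ours. Faw, Singla and Wang [5] study few samples and random previews by running random-order algorithms on the data, a connection also developed in [6]. Single-sample regret bounds appear in [7, 8].

**Allocation with replenishment.** Besides [1], Chen et al. [9] study i.i.d. inputs with an exogenous supply of positive mean. For general distributions they obtain $\widetilde O(\sqrt T)$ regret using $\widetilde O(\sqrt T)$ storage. Recent work on trading prophets [10, 11] treats one stored good by rounding a fractional solution computed from the distributions. We know of no earlier near-optimal single-sample guarantee for signed consumption with a budget polylogarithmic in $T$. Appendix A credits the techniques we borrow.

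## 2 Preliminaries

There are $T$ rounds, $m$ resources and a finite action set $\mathcal X$. At round $t$ the agent observes an input $\gamma_t=(f_t,b_t)$, where $f_t:\mathcal X\to[-1,1]$ and $b_t:\mathcal X\to\mathbb R^m$ satisfies $\|b_t(x)\|_2\le D$. It then selects $x_t$. A void action $\varnothing$ always has $f_t(\varnothing)=0$ and $b_t(\varnothing)\le0$.

Budgets start at $B_{1,i}=B\ge1$ and evolve as
$$B_{t+1,i}=\min\{U,\;B_{t,i}-b_{t,i}(x_t)\},$$
where $U\in[B,\infty]$ is the storage capacity. A sequence of actions is *solvent* if no budget is ever negative. For an interval $J\subseteq[T]$, put $B_J=B$ if $1\in J$ and $B_J=U$ otherwise. Unrolling the recursion shows that solvency is equivalent to
$$\sum_{t\in J}b_{t,i}(x_t)\le B_J\qquad\text{for all resources }i\text{ and intervals }J.\tag{1}$$
Write $\mathtt{Rew}=\sum_tf_t(x_t)$, and let $\mathrm{OPT}(\gamma)$ be the largest reward of a solvent sequence.

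We add an idle action $\bot$ with zero reward and consumption. It is executed as $\varnothing$, which can only increase the budgets. A *null input* has zero reward and consumption for every action. By appending null inputs, we assume that $T=2n$ is a power of two.

### 2.1 Lifted Formulation

Let $\ell=1+\log_2T$. Every round lies in $\ell$ dyadic intervals, and every interval $J$ has a fixed partition $\mathcal D(J)$ into at most $2\ell$ dyadic intervals. For an input $\gamma=(f,b)$ at round $t$, define
$$a_t(\gamma,x)=\Big(f(x),\ \big(b_i(x)\,\mathbb I\{t\in I\}\big)_{i\in[m],\ I\text{ dyadic}}\Big)\in\mathbb R^M,\qquad M\le2mT.$$
With $\sigma=3\sqrt{1+D^2\ell}$, these vectors have Euclidean norm at most $\sigma/3$. For $z\in\mathbb R^M$, let $F(z)$ be its reward coordinate, and let
$$g(z)=\max\Big\{0,\ \max_{i,J}\frac1{B_J}\sum_{I\in\mathcal D(J)}z_{i,I}\Big\}.$$
The function $g$ is subadditive and positively homogeneous, and
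$$g(z)\le2\ell\|z\|_\infty/B.\tag{2}$$
By (1), a sequence is solvent exactly when $g\big(\sum_ta_t(\gamma_t,x_t)\big)\le1$.

### 2.2 Stochastic Setting

The inputs $\gamma_t\sim\mathcal P_t$ come from arbitrary unknown distributions. Before round 1, the agent receives samples $\tilde\gamma_t\sim\mathcal P_t$. All $2T$ draws are independent. Let $\mathrm{OPT}_{\rm stoc}=\mathbb E[\mathrm{OPT}(\gamma)]$.

We compete with a stronger, fluid benchmark. Let $\mathrm{OPT}_{\rm fl}$ be the supremum of $F(z)$ over vectors $z=\sum_t\mathbb E[a_t(\gamma_t,x_t)]$ with $g(z)\le1$, where each $x_t$ is a randomized function of $\gamma_t$ alone. Drawing $x_t$ from the law of the hindsight-optimal action given $\gamma_t$ shows that $\mathrm{OPT}_{\rm fl}\ge\mathrm{OPT}_{\rm stoc}\ge0$.

### 2.3 Adversarial Setting

An adversary fixes $\gamma_1,\dots,\gamma_T$. Before round 1, each pair $(t,\gamma_t)$ is shown to the agent independently with a known probability $p$. All $T$ inputs then arrive in order. The benchmark is $\mathrm{OPT}(\gamma)$.

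## 3 Algorithm

Fix $\varepsilon\in(0,1/100]$ and $\delta\in(0,1)$, and set
$$L=\ln\frac{40mT^2}{\delta},\qquad\Delta=\frac{30\sigma L^{5/2}}{\varepsilon},\qquad\eta=\frac{\varepsilon^2}{144\sigma^2L}.$$
Note that $L\ge\max\{5,\ell\}$. Let $[x]_\varepsilon$ be the projection of $x$ onto $[-\varepsilon,\varepsilon]$. We use two linear programs, each defined on a set $S$ of rounds.

- $\mathrm{Allocate}(S)$ takes one input $\gamma'_t$ for each $t\in S$. It chooses distributions $\xi_t$ over actions to maximize $F(z)$, where $z=\sum_{t\in S}\mathbb E_{x\sim\xi_t}a_t(\gamma'_t,x)$, subject to
$$g(z)\le(1-5\varepsilon)\frac{|S|}{T}+\frac{16\ell\Delta}{B}.$$
Idling is always feasible.
- $\mathrm{Fit}(S)$ takes vectors $(z_t)_{t\in S}$ and a target $Z$. It chooses $\theta\in[1-9\varepsilon,1+9\varepsilon]^S$ to minimize $\big\|\sum_{t\in S}\theta_tz_t-\frac{|S|}nZ\big\|_\infty$.

Ties are broken by a fixed measurable rule that ignores the order in which $S$ was drawn.

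**Algorithm 1 (Learn, Plan, Track).** Draw a uniformly random ordering $(s_1,\dots,s_n,t_1,\dots,t_n)$ of $[T]$. The steps below serve the rounds $\mathcal T=\{t_1,\dots,t_n\}$. A second copy, with the roles of $s$ and $t$ exchanged, serves the other rounds.

*Stage 1: learning (offline).*

1. For $k\in[n]$, let $Z_k$ be the optimal vector $z$ of $\mathrm{Allocate}(\{s_1,\dots,s_k\})$ on the samples. Set $Z=\sum_kZ_k/k$.
2. For an input $\gamma$, let $\pi_{t_k}(\gamma)$ be the distribution assigned to round $t_k$ by $\mathrm{Allocate}(\{s_1,\dots,s_{k-1},t_k\})$, using the samples at $s_1,\dots,s_{k-1}$ and $\gamma$ at $t_k$.
3. For $t\in\mathcal T$, draw $\tilde x_t\sim\pi_t(\tilde\gamma_t)$ and set $\tilde y_t=a_t(\tilde\gamma_t,\tilde x_t)$.

*Stage 2: planning (offline).* Draw a fresh uniform ordering $\tau_1,\dots,\tau_n$ of $\mathcal T$ and set $u_0=0$. For $k=1,\dots,n$:

4. For a vector $y$, consider $\mathrm{Fit}(\{\tau_1,\dots,\tau_k\})$ on $(\tilde y_{\tau_1},\dots,\tilde y_{\tau_{k-1}},y)$ with target $Z$. Let $\theta_k(y)$ be the weight of $y$, and let $\bar z_k(y)$ be the weighted sum divided by $k$. Define
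$$v_k(y)=\theta_k(y)\,y-\bar z_k(y),\qquad c_k(y)=1-\big[\eta\langle u_{k-1},v_k(y)\rangle\big]_\varepsilon,$$
$$\omega_{\tau_k}(y)=(1-12\varepsilon)\,c_k(y)\,\theta_k(y).$$
5. Set $u_k=u_{k-1}+c_k(\tilde y_{\tau_k})\,v_k(\tilde y_{\tau_k})$.

*Stage 3: tracking (online).* Set $w=0$. At each round $t\in\mathcal T$:

6. Draw a proposal $\hat x_t\sim\pi_t(\gamma_t)$ and set $y_t=a_t(\gamma_t,\hat x_t)$.
7. Draw $A_t\in\{0,1\}$ with mean $\omega_t(y_t)-[\eta\langle w,y_t\rangle]_\varepsilon$.
8. Update $w\leftarrow w+A_ty_t-\omega_t(\tilde y_t)\tilde y_t$.
9. Play $\hat x_t$ if $A_t=1$ and no budget would become negative. Otherwise play $\varnothing$.

Every value of $\omega_t$ lies in $[1-22\varepsilon,1-\varepsilon]$, so Step 7 is well defined. Step 9 guarantees solvency on every input sequence and affects no internal variable. The functions $\pi_t$ and $\omega_t$ are evaluated only where needed, so the algorithm solves $O(T)$ linear programs of size polynomial in $T$, $m$ and $|\mathcal X|$.

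## 4 Theoretical results

We first control the error of each stage, then derive the guarantees and the lower bounds. All proofs are in Appendix B.

### 4.1 Bounding the Imbalance

The main tool compares an adapted sequence of vectors with its conditional laws, in all directions at once. Write $x_+=\max\{x,0\}$, and let $\mathbb E_{k-1}$ denote conditional expectation given the past.

**Lemma 4.1.** *Let $v_1,\dots,v_N\in\mathbb R^M$ be adapted to a filtration, with $N\le T$ and $\|v_k\|_2\le\sigma$. Put*
$$h(\mu)=\sum_k\langle\mu,v_k\rangle_+,\qquad\bar h(\mu)=\sum_k\mathbb E_{k-1}\langle\mu,v_k\rangle_+.$$
*Except with probability $e^{-L}$, every $\mu$ with $\|\mu\|_1\le1$ satisfies $|h(\mu)-\bar h(\mu)|\le\varepsilon\bar h(\mu)+\Delta$.*

By duality, weights in $1\pm4\varepsilon$ then move $\sum_kv_k$ to within $8\Delta$ of $\sum_k\mathbb E_{k-1}v_k$, although the unweighted error can be of order $\sqrt T$. The next three lemmas concern one copy of the algorithm.

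**Lemma 4.2 (Learning).** *Always $g(Z)\le\frac{1-5\varepsilon}2+\frac{16\ell^2\Delta}B$. Except with probability $(n(T+1)+3)e^{-L}$, both of the following hold:*

*(a) $F(Z)\ge\frac{1-5\varepsilon}2\mathrm{OPT}_{\rm fl}-9\ell\Delta$;*

*(b) some $\theta^*\in[1-4\varepsilon,1+4\varepsilon]^{\mathcal T}$ satisfies $\big\|\sum_{t\in\mathcal T}\theta_t^*\tilde y_t-Z\big\|_\infty\le8\Delta$.*

The weights $\theta^*$ depend on the whole sample, so they do not give an unbiased plan. Stage 2 replaces them by rules $\omega_t(\cdot)$, each determined before $\tilde y_t$ is examined. The resulting *plan* is $P=\sum_{t\in\mathcal T}\omega_t(\tilde y_t)\tilde y_t$.

**Lemma 4.3 (Planning).** *Condition on an outcome of Stage 1 satisfying Lemma 4.2(b). Except with probability $(n(T+1)+4(n+M))e^{-L}$, some $\kappa\in[1-13\varepsilon,1]$ satisfies $\|P-\kappa Z\|_\infty\le17\ell\Delta$.*

**Lemma 4.4 (Tracking).** *Except with probability $8(n+M)e^{-L}$, we have $\big\|\sum_{t\in\mathcal T}A_ty_t-P\big\|_\infty\le\Delta$.*

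### 4.2 Stochastic Setting

**Theorem 4.5.** *There is an absolute constant $C$ such that the following holds for all $\varepsilon\in(0,1/100]$ and $\delta\in(0,1)$. Let $\Lambda=\ln(2mT/\delta)$ and suppose that $B\ge CD\Lambda^5/\varepsilon^2$. In the stochastic setting, for every capacity $U\ge B$, Algorithm 1 is always solvent, and with probability at least $1-\delta$,*
$$\mathtt{Rew}\ \ge\ (1-18\varepsilon)\,\mathrm{OPT}_{\rm fl}-\frac{CD\Lambda^4}{\varepsilon}.$$

The three lemmas place the accepted actions of each copy within $18\ell\Delta$ of $\kappa Z$ in every lifted coordinate. This controls the reward and all interval constraints together.

**Remark (Regret).** Take $\delta=1/T$ and the smallest admissible $\varepsilon$, idling if there is none. Then
$$\mathrm{OPT}_{\rm stoc}-\mathbb E[\mathtt{Rew}]\le\widetilde O\big(\sqrt{D/B}\big)\,(\mathrm{OPT}_{\rm stoc}+B).$$
For $B=\rho T\le T$ and $D=\sqrt m$, this is $\widetilde O(m^{1/4}\sqrt{T/\rho})$, for arbitrary $\mathcal P_1,\dots,\mathcal P_T$.

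### 4.3 Adversarial Setting

**Theorem 4.6.** *There is an absolute constant $C$ such that the following holds for $\varepsilon,\delta$ as above and $p\in(0,1]$. Let $\Lambda=\ln(2mT/(p\delta))$ and suppose that $U\ge B\ge CD\Lambda^5/(p\varepsilon^2)$. In the adversarial setting with preview probability $p$, there is an always solvent algorithm that, with probability at least $1-\delta$, earns*
$$\mathtt{Rew}\ \ge\ (1-18\varepsilon)\,\mathrm{OPT}(\gamma)-\frac{CD\Lambda^4}{p\varepsilon}.$$

The proof deals the rounds at random among about $1/p$ runs of Algorithm 1. The preview is a valid sample for each run.

### 4.4 Lower Bounds

**Theorem 4.7.** *Let $m\ge2$ and $B\ge1$ be integers, and let $U=2B$. There are independent inputs, with rewards in $[0,1]$, consumption in $[-1,1]^m$ and arbitrarily large $\mathrm{OPT}_{\rm stoc}$, on which every always solvent algorithm, even one that knows the distributions, has*
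$$\mathbb E[\mathtt{Rew}]\le\Big(1-\tfrac1{12}\min\big\{1,\,m^{1/4}/\sqrt B\big\}\Big)\mathrm{OPT}_{\rm stoc}.$$

For monotone budgets, estimates of the optimal value and cumulative consumption suffice with a budget logarithmic in $T$ [2, Theorem 2.3]. With replenishment they do not.

**Theorem 4.8.** *Let $m=4$, $B\ge1$, $U=\infty$, and let $T$ be even. For every always solvent randomized algorithm without samples or preview, there is a fixed sequence, with rewards in $\{0,1\}$ and consumption in $[-1,1]^4$, such that:*

- *$\mathrm{OPT}(\gamma)=T/2$, attained with cumulative consumption in $[-1,1]^4$ at all times;*
- *$\mathbb E[\mathtt{Rew}]\le B\sqrt T$.*

The value $T/2$ and the all-zero spending plan are the same for all these sequences, so the algorithm may be assumed to know them.

## 5 Discussion and Open Problems

For independent inputs and bounded rewards, one past trajectory is enough to run a replenishable system near optimally. The required budget is polylogarithmic in the horizon, and no replenishment margin is needed. We have not optimized constants or logarithms. Three questions remain.

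- **Horizon.** Can the dependence on $\log T$ be removed with one sample?
- **Prices.** Our algorithm is primal. Can posted prices achieve the same guarantee?
- **Preview.** What is the optimal joint dependence on $p$ and $m$ in Theorem 4.6?

## A Additional Related Works

Solving a scaled program on a random prefix and keeping the decision for its last element is the method of Kesselheim et al. [12]. Both offline stages use it, applied to the sample as in [5, 6]. Pairing a forward with a reverse martingale, as in Lemma 4.2, follows Aden-Ali et al. [13].

Lemma 4.1 is a martingale statement in the spirit of zonoid approximation [14], where multiscale decompositions are standard. The linear feedback in Steps 4 and 7 adapts the self-balancing walk [3]. Reducing discrepancy by discarding steps is studied in [15, 16]. The perpendicular moves in Theorem 4.8 come from balancing games [17].

## B Omitted Proofs and Lemmas

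### B.1 Reweighting

We use a standard Freedman-type inequality.

**Lemma B.1.** *Let $X_k$ be a finite adapted sequence with $|X_k|\le R$. Fix $0<\zeta\le1/R$ and $\lambda>0$. Except with probability $2e^{-\lambda}$,*
$$\Big|\sum_k(X_k-\mathbb E_{k-1}X_k)\Big|\le\zeta\sum_k\mathbb E_{k-1}X_k^2+\frac\lambda\zeta.$$

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$. Hence $\mathbb E_{k-1}e^{\pm\zeta X_k}\le\exp(\pm\zeta\mathbb E_{k-1}X_k+\zeta^2\mathbb E_{k-1}X_k^2)$. Apply Markov's inequality to the two resulting supermartingales. ∎

**Proof of Lemma 4.1.** We write $\langle\mu,v\rangle_+$, up to a small error, as a sum of nonnegative pieces, one per scale. At each scale, the range of a piece times its description length is $O(\sigma L^{3/2})$ on average.

*A countable family.* Let $K=\lceil\log_3T\rceil\le L$ and $r_j=3^{-j}\sigma\sqrt L$. For $j\in[K]$, $\nu\in3^{-j}\mathbb Z^M$ and $\nu'\in3^{-(j-1)}\mathbb Z^M$, let $\psi_{j,\nu,\nu'}(v)$ be the projection onto $[0,8r_j]$ of
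$$(\langle\nu,v\rangle-2r_j)_+-(\langle\nu',v\rangle-2r_{j-1})_+.$$
Set $\lambda_{j,\nu,\nu'}=L(2+3^j\|\nu\|_1+3^{j-1}\|\nu'\|_1)$. For each such pair $(\psi,\lambda)$, Lemma B.1 with $\zeta=\varepsilon/(8r_j)$ gives, except with probability $2e^{-\lambda}$,
$$\Big|\sum_k\big(\psi(v_k)-\mathbb E_{k-1}\psi(v_k)\big)\Big|\le\varepsilon\sum_k\mathbb E_{k-1}\psi(v_k)+\frac{8r_j\lambda}\varepsilon.\tag{3}$$
At most $(2M)^q$ integer vectors have $\ell_1$-norm $q$, and $2Me^{-L}\le1/2$. The total failure probability is therefore at most $8Ke^{-2L}\le e^{-L}$. Assume from now on that (3) holds for the whole family.

*Approximating a direction.* Fix $\mu$ with $\|\mu\|_1\le1$. For $0\le j\le K$, obtain $\mu^j$ by rounding each coordinate, independently and without bias, to an adjacent multiple of $3^{-j}$. Write $\mathbb E'$ for expectation over these roundings. Rounding does not cross zero, so $\mathbb E'\|\mu^j\|_1\le1$.

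Fix $v$ with $\|v\|_2\le\sigma$, and let $x=\langle\mu,v\rangle$, so $|x|\le r_0$. By Hoeffding's inequality, except with probability $2(K+1)e^{-2L}$, we have $|\langle\mu^j-\mu,v\rangle|\le r_j$ for all $j$. In that case $\phi_j=(\langle\mu^j,v\rangle-2r_j)_+$ satisfies
$$(x-3r_j)_+\le\phi_j\le(x-r_j)_+.$$
Since $r_{j-1}=3r_j$, it follows that $\phi_0=0$ and $0\le\phi_j-\phi_{j-1}\le8r_j$. No projection is then active, and $\sum_j\psi_{j,\mu^j,\mu^{j-1}}(v)=\phi_K$ is within $3r_K$ of $x_+$.

For any rounding, both this sum and $x_+$ lie in $[0,4r_0]$. Thus $\Psi(v)=\mathbb E'\sum_j\psi_{j,\mu^j,\mu^{j-1}}(v)$ satisfies
$$|\Psi(v)-\langle\mu,v\rangle_+|\le3r_K+8(K+1)e^{-2L}r_0\le\frac{4r_0}T\qquad\text{whenever }\|v\|_2\le\sigma.\tag{4}$$

*Summing the scales.* We have $\mathbb E'\lambda_{j,\mu^j,\mu^{j-1}}\le2\cdot3^jL$, so $\mathbb E'[8r_j\lambda]\le16\sigma L^{3/2}$. Sum (3) over $j$ and apply $\mathbb E'$. Then use (4), both at the realized vectors and under their conditional laws. This gives
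$$|h(\mu)-\bar h(\mu)|\le\varepsilon\bar h(\mu)+\frac{16\sigma L^{5/2}}\varepsilon+12r_0\le\varepsilon\bar h(\mu)+\Delta.\qquad∎$$

Call two nonnegative functions $h,H$ on the unit $\ell_1$-ball *close* if
$$1-\varepsilon\le\frac{h+\Delta/\varepsilon}{H+\Delta/\varepsilon}\le\frac1{1-\varepsilon}$$
everywhere. This relation is symmetric. The conclusion of Lemma 4.1 implies that $h$ and $\bar h$ are close.

**Lemma B.2.** *Let $h(\mu)=\sum_k\langle\mu,v_k\rangle_+$, and let $H\ge0$ satisfy $H(\mu)-H(-\mu)=\langle\mu,z\rangle$. If $h$ and $H$ are joined by a chain of at most three close pairs, then some weights $\theta_k\in[1-4\varepsilon,1+4\varepsilon]$ satisfy $\|\sum_k\theta_kv_k-z\|_\infty\le8\Delta$.*

*Proof.* Since $(1-\varepsilon)^{-3}\le1+4\varepsilon$, the chain gives $|H-h|\le4\varepsilon h+4\Delta$. By the minimax theorem, the smallest attainable norm equals
$$\max_{\|\mu\|_1\le1}\Big[h(\mu)-h(-\mu)-4\varepsilon\big(h(\mu)+h(-\mu)\big)-H(\mu)+H(-\mu)\Big]\le8\Delta.\qquad∎$$

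**Lemma B.3.** *Let $z_1,\dots,z_N$ be independent, with $N\le T$ and $\|z_t\|_2\le\sigma$. Let $S$ be an independent uniform $k$-subset of $[N]$. Except with probability $(T+1)e^{-L}$, some $\theta\in[1-4\varepsilon,1+4\varepsilon]^S$ satisfies*
$$\Big\|\sum_{t\in S}\theta_tz_t-\frac kN\sum_{t=1}^N\mathbb Ez_t\Big\|_\infty\le8\Delta.$$

*Proof.* First let $S$ contain each index independently with probability $k/N$. Lemmas 4.1 and B.2, applied to $v_t=\mathbb I\{t\in S\}z_t$ and $H=\bar h$, give the claim except with probability $e^{-L}$. Now condition on $|S|=k$. This event has probability at least $1/(N+1)$, since $k$ is a mode of the binomial law. ∎

### B.2 Damped Sums

**Lemma B.4.** *Let $\|v_j\|_2\le\sigma$, $w_0=0$ and $w_j=(I-\eta v_jv_j^\top)w_{j-1}+d_j$ for $j\le k$. Given $\mu$ with $\|\mu\|_2\le1$, define $\mu_k=\mu$ and $\mu_{j-1}=(I-\eta v_jv_j^\top)\mu_j$.*

*(a) We have $\|\mu_j\|_2\le1$ and*
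$$\langle\mu,w_k\rangle=\sum_{j=1}^k\langle\mu_j,d_j\rangle,\qquad\sum_{j=1}^k\langle\mu_j,v_j\rangle^2\le\frac1\eta.$$

*(b) Let $\mathcal G_k\subseteq\dots\subseteq\mathcal G_0$ be $\sigma$-fields, with $\mu$ measurable for $\mathcal G_k$ and $v_j$ measurable for $\mathcal G_{j-1}$. Then $\mu_j$ is $\mathcal G_j$-measurable and, except with probability $2e^{-L}$,*
$$V:=\sum_{j=1}^k\mathbb E\big[\langle\mu_j,v_j\rangle^2\mid\mathcal G_j\big]\le\frac3\eta.$$

*Proof.* The identity follows from $\langle\mu_j,w_j\rangle=\langle\mu_{j-1},w_{j-1}\rangle+\langle\mu_j,d_j\rangle$. Since $\eta\sigma^2\le1$,
$$\|\mu_{j-1}\|_2^2\le\|\mu_j\|_2^2-\eta\langle\mu_j,v_j\rangle^2.$$
Telescoping proves (a).

The vector $\mu_j$ depends only on $\mu,v_{j+1},\dots,v_k$, which gives measurability. Apply Lemma B.1 in decreasing order of $j$ to $\langle\mu_j,v_j\rangle^2\in[0,\sigma^2]$, with $\zeta=1/(2\sigma^2)$ and $\lambda=L$. It yields $V\le1/\eta+V/2+2\sigma^2L$, and so $V\le3/\eta$. ∎

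Set $W=4\sqrt{L/\eta}$. Our parameters satisfy
$$3W\le\Delta,\qquad3W\eta\sigma=\varepsilon.\tag{5}$$
Lemma B.1 with $\zeta=\sqrt{\eta L}\le1/\sigma$ and $\lambda=L$ has the following consequence. For any adapted sequence with $|X_j|\le\sigma$, except with probability $2e^{-L}$,
$$\sum_j\mathbb E_{j-1}X_j^2\le\frac3\eta\quad\Longrightarrow\quad\Big|\sum_j(X_j-\mathbb E_{j-1}X_j)\Big|\le W.\tag{6}$$

### B.3 The Three Stages

**Proof of Lemma 4.2.** The bound on $g(Z)$ follows by summing the constraints of Allocate, since $n/T=1/2$ and $\sum_{k\le n}1/k\le\ell$.

*(a)* Choose fluid policies whose mean vector $z^*$ has $g(z^*)\le1$ and $F(z^*)\ge\mathrm{OPT}_{\rm fl}-1$. Apply them independently to the samples, obtaining actions $x_t^*$ and vectors $z_t=a_t(\tilde\gamma_t,x_t^*)$.

For each $k$, Lemma B.3 gives weights $\theta_t$ on $\{s_1,\dots,s_k\}$, except with probability $(T+1)e^{-L}$. Play $x_t^*$ with probability $(1-5\varepsilon)\theta_t\le1$, and idle otherwise. The resulting vector is within $8\Delta$ of $(1-5\varepsilon)\frac kTz^*$ in $\ell_\infty$. By (2) it is feasible for Allocate, so
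$$F(Z_k)\ge(1-5\varepsilon)\frac kT(\mathrm{OPT}_{\rm fl}-1)-8\Delta.$$
Divide by $k$ and sum.

*(b)* For the analysis, draw $x'_k$ with fresh randomness from the distribution assigned to $s_k$ by $\mathrm{Allocate}(\{s_1,\dots,s_k\})$. Set $y'_k=a_{s_k}(\tilde\gamma_{s_k},x'_k)$, and let
$$h(\mu)=\sum_k\langle\mu,\tilde y_{t_k}\rangle_+,\qquad h'(\mu)=\sum_k\langle\mu,y'_k\rangle_+.$$

First reveal the tuples $(s_k,t_k,\tilde\gamma_{s_k},y'_k,\tilde y_{t_k})$ in increasing order of $k$. Given the past, each of $s_k$ and $t_k$ is a uniform unused round with an unrevealed sample. The vectors $y'_k$ and $\tilde y_{t_k}$ arise from that round and sample by the same randomized map, so they have the same conditional law. Two applications of Lemma 4.1 show that $h$ and $h'$ are close to a common function.

Next reveal in decreasing order. Let $\mathcal G_k$ be generated by all samples, the *set* $\{s_1,\dots,s_k\}$, and $(s_j,y'_j)_{j>k}$. These fields grow as $k$ decreases, and $y'_k$ is $\mathcal G_{k-1}$-measurable. The later programs ignore the order of $s_1,\dots,s_k$, so given $\mathcal G_k$ the round $s_k$ is uniform in that set. Thus $\mathbb E[y'_k\mid\mathcal G_k]=Z_k/k$. By Lemma 4.1, $h'$ is close to
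$$H(\mu)=\sum_k\mathbb E\big[\langle\mu,y'_k\rangle_+\mid\mathcal G_k\big],\qquad\text{where }H(\mu)-H(-\mu)=\langle\mu,Z\rangle.$$
Except with probability $3e^{-L}$, three close pairs join $h$ to $H$. Lemma B.2 gives (b). ∎

**Proof of Lemma 4.3.** After conditioning, only the order $\tau$ is random. Write $\theta_k,\bar z_k,v_k,c_k$ for the values in Step 4 at $y=\tilde y_{\tau_k}$. We have $\|v_k\|_2\le2(1+9\varepsilon)\sigma/3\le\sigma$.

Apply Lemma B.3 to the fixed vectors $\theta_t^*\tilde y_t$ and each prefix $\{\tau_1,\dots,\tau_k\}$. A product of two weights in $1\pm4\varepsilon$ lies in $1\pm9\varepsilon$, so the products are feasible for Fit. Except with probability $n(T+1)e^{-L}$,
$$\Big\|\bar z_k-\frac Zn\Big\|_\infty\le\frac{16\Delta}k\qquad\text{for all }k.\tag{7}$$

Let $\mathcal G_k$ now be generated by $\tau_{k+1},\dots,\tau_n$. Given $\mathcal G_k$, the solution of the $k$-th program is fixed and $\tau_k$ is uniform among its rounds. Hence $\mathbb E[v_k\mid\mathcal G_k]=0$. Also, $v_k$ is $\mathcal G_{k-1}$-measurable.

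Consider the unclipped recursion $u'_k=(I-\eta v_kv_k^\top)u'_{k-1}+v_k$ with $u'_0=0$. Let $\mu$ be $\mathcal G_k$-measurable with $\|\mu\|_2\le1$. By Lemma B.4, $\langle\mu,u'_k\rangle=\sum_j\langle\mu_j,v_j\rangle$ is a sum of martingale differences in decreasing order of $j$. Lemma B.4(b) and (6) give $|\langle\mu,u'_k\rangle|\le W$, except with probability $4e^{-L}$.

Use this with $\mu=v_{k+1}/\sigma$ for each $k<n$, and with the $M$ coordinate vectors for $k=n$. By (5), $|\eta\langle u'_k,v_{k+1}\rangle|\le\varepsilon$ for all $k<n$. By induction no clipping occurs, so $u_k=u'_k$ and $\|u_n\|_\infty\le\Delta$.

Finally, Steps 4 and 5 give
$$P=(1-12\varepsilon)\sum_kc_k(v_k+\bar z_k)=(1-12\varepsilon)\Big(u_n+\sum_kc_k\bar z_k\Big).$$
Put $\kappa=\frac{1-12\varepsilon}n\sum_kc_k\in[1-13\varepsilon,1]$. Since $0\le(1-12\varepsilon)c_k\le1$, (7) yields $\|P-\kappa Z\|_\infty\le\Delta+16\ell\Delta\le17\ell\Delta$. ∎

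**Proof of Lemma 4.4.** Condition throughout on the initial ordering, the samples at $s_1,\dots,s_n$, and the order $\tau$. This fixes $Z$ and the policies $\pi_t$. The $2n$ vectors $y_t,\tilde y_t$ are then independent, and $y_t$ and $\tilde y_t$ have the same law $Q_t$. In particular, proposals do not depend on earlier acceptance decisions.

Let $\chi_t$ be $A_t$ minus its mean in Step 7, and define
$$\bar y_t=\int\omega_t(y)\,y\,Q_t(dy).$$
For $t=\tau_k$, both $\omega_t(\cdot)$ and $\bar y_t$ are determined by $\tilde y_{\tau_1},\dots,\tilde y_{\tau_{k-1}}$. Define an auxiliary process, started at zero and updated at each $t\in\mathcal T$ by $w'\leftarrow(I-\eta y_ty_t^\top)w'+d_t$, where
$$d_t=\underbrace{\omega_t(y_t)y_t-\bar y_t}_{d_t^{(1)}}+\underbrace{\bar y_t-\omega_t(\tilde y_t)\tilde y_t}_{d_t^{(2)}}+\underbrace{\chi_ty_t}_{d_t^{(3)}}.$$
It uses the actual variables $\chi_t$, and it agrees with $w$ until clipping first occurs in Step 7.

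Fix either $r\in\mathcal T$ with $\mu=y_r/\sigma$, or $r=T+1$ with $\mu$ a coordinate vector. Let $w'_{<r}$ be the value of $w'$ before round $r$. By Lemma B.4(a),
$$\langle\mu,w'_{<r}\rangle=\sum_{t\in\mathcal T,\ t<r}\big\langle\mu_t,\ d_t^{(1)}+d_t^{(2)}+d_t^{(3)}\big\rangle,$$
where **$\mu_t$ depends only on the real proposals after round $t$**. Revealing the proposals backward, Lemma B.4(b) gives, except with probability $2e^{-L}$,
$$V=\sum_{t\in\mathcal T,\ t<r}\int\langle\mu_t,y\rangle^2\,Q_t(dy)\le\frac3\eta.$$
We apply (6) to each of the three sums, with a different filtration each time.

1. *Real inputs.* Condition on all $\tilde y_t$, which fixes every rule $\omega_t$. Reveal the $y_t$ backward in time. Then $\mu_t$ is known before $y_t$, and $\langle\mu_t,\omega_t(y_t)y_t\rangle$ has conditional mean $\langle\mu_t,\bar y_t\rangle$. Since $0\le\omega_t\le1$, the conditional second moments sum to at most $V$.
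2. *Samples.* Condition on all $y_t$, which fixes every $\mu_t$, and put $\mu_t=0$ for $t\ge r$. Reveal the $\tilde y_t$ in the order $\tau$. Then $\omega_t(\cdot)$ is known before $\tilde y_t$, and $\langle\mu_t,\omega_t(\tilde y_t)\tilde y_t\rangle$ has conditional mean $\langle\mu_t,\bar y_t\rangle$. The conditional second moments again sum to at most $V$.
3. *Acceptance coins.* Condition on all $y_t$ and $\tilde y_t$, and reveal the $A_t$ forward in time. The terms $\chi_t\langle\mu_t,y_t\rangle$ are centered. Their conditional second moments sum to at most $1/\eta$ by Lemma B.4(a).

Hence $|\langle\mu,w'_{<r}\rangle|\le3W$, except with probability $8e^{-L}$. Take a union bound over the $n+M$ choices of $(r,\mu)$. By (5), $|\eta\langle w'_{<r},y_r\rangle|\le\varepsilon$ for every $r\in\mathcal T$. So no clipping occurs, $w=w'$ throughout, and the final value has $\|w\|_\infty\le\Delta$. By Step 8, this value is $\sum_tA_ty_t-P$. ∎

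### B.4 Proofs of the Theorems

**Proof of Theorem 4.5.** For one copy, the failure probabilities in Lemmas 4.2–4.4 sum to at most
$$\big(T(T+1)+3+12(n+M)\big)e^{-L}\le20mT^2e^{-L}=\delta/2.$$
Assume that neither copy fails. We have $L=O(\Lambda)$, $\ell\le L$ and $\sigma=O(D\sqrt L)$. For large enough $C$, the hypothesis therefore implies $B\ge21\ell^2\Delta/\varepsilon$.

For either copy, $Y=\sum_{t\in\mathcal T}A_ty_t$ satisfies $\|Y-\kappa Z\|_\infty\le18\ell\Delta$. By (2) and Lemma 4.2,
$$g(Y)\le\frac{1-5\varepsilon}2+\frac{52\ell^2\Delta}B\le\frac12,\qquad F(Y)\ge\frac{1-18\varepsilon}2\mathrm{OPT}_{\rm fl}-27\ell\Delta.$$
Add the two copies. The sequence that plays $\hat x_t$ when $A_t=1$ and $\bot$ otherwise is solvent, and it earns at least $(1-18\varepsilon)\mathrm{OPT}_{\rm fl}-54\ell\Delta$.

By induction on $t$, the actual budgets are at least those of this sequence. Step 9 therefore never blocks an accepted proposal, and the algorithm earns the same reward. Finally, $54\ell\Delta=O(D\Lambda^4/\varepsilon)$. ∎

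**Proof of Theorem 4.6.** Let $N=\lceil1/p\rceil\le2/p$. Discard previewed rounds independently so that each round remains with probability $1/N$. Let $\tilde\gamma_t=\gamma_t$ if round $t$ remains, and let $\tilde\gamma_t$ be null otherwise.

Start $N$ runs of Algorithm 1 on this sample, each with its own budget $B/N$, capacity $U/N$ and failure probability $\delta/N$. Give each arriving input to an independently and uniformly chosen run, and play that run's action. The other runs receive a null input.

For each run, the inputs and samples are mutually independent. At round $t$, each equals $\gamma_t$ with probability $1/N$ and is null otherwise. Playing the hindsight-optimal action whenever $\gamma_t$ arrives shows that the run's fluid benchmark is at least $\mathrm{OPT}(\gamma)/N$.

Apply Theorem 4.5 to every run and add the rewards. Each run always satisfies (1) with right-hand side $B_J/N$, so the combined sequence is always solvent. ∎

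**Proof of Theorem 4.7.** Let $k$ be a power of two with $m/4<k\le m/2$, and use only $2k$ resources. Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the orthogonal rows of a Hadamard matrix. Put $e_j=(h_j,-h_j)$ and $N=\lceil B/\sqrt k\rceil\le B$. The void action consumes nothing. Repeat the following block any number of times.

1. For $2B$ rounds, offer consumption $-\mathbf 1$ with reward $0$.
2. For $B$ rounds, offer a *sale*, with consumption $\mathbf 1$ and reward $1$.
3. For each $j\in[k]$ in turn, first offer for $N$ rounds the choice of $+e_j$ or $-e_j$, with reward $0$. Then for $N$ rounds offer $e_j$ times an independent uniform sign, with reward $1/\sqrt k$.
4. For $B$ rounds, offer a sale.

In hindsight, every reward can be collected. Fill the storage and sell $B$ units. For each $j$, use the free choices to cancel in advance the sum $S_j$ of the coming signs. The coefficient of $e_j$ stays in $[-N,N]$, so the budgets stay in $[0,2B]$ and return to $B$. Then sell the rest. The block is worth $2B+N\sqrt k\le3N\sqrt k$.

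For an online algorithm, let $c_j$ be its coefficient of $e_j$ after the free choices, $z_j$ its final coefficient, and $R_j$ the number of random offers it declines. Then $R_j+|z_j|\ge|c_j+S_j|$. The sum $S_j$ is symmetric and independent of $c_j$, so
$$\mathbb E|c_j+S_j|\ge\mathbb E|S_j|\ge\frac{(\mathbb ES_j^2)^{3/2}}{(\mathbb ES_j^4)^{1/2}}\ge\sqrt{N/3}.$$
Apply (1) to the interval formed by parts 2–4. The number of missed sales is at least
$$\Big\|\sum_jz_jh_j\Big\|_\infty\ge\|z\|_2\ge\frac{\|z\|_1}{\sqrt k}.$$
The expected loss in the block is thus at least $k^{-1/2}\sum_j\mathbb E[R_j+|z_j|]\ge\sqrt{kN/3}$. This is at least a fraction $1/(6\sqrt N)$ of the block's value. Since $N\le4\max\{1,B/\sqrt m\}$, the claim follows. ∎

**Proof of Theorem 4.8.** Every consumption vector has the form $(v,-v)$ with $v\in\mathbb R^2$, and we identify it with $v$. The void action consumes nothing. Solvency forces cumulative consumption to lie in $[-B,B]^2$.

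We build the sequence two rounds at a time. Let $\bar y_{k-1}$ be the algorithm's *expected* cumulative consumption on the first $2k-2$ rounds, and choose a unit vector $v_k\perp\bar y_{k-1}$.

Round $2k-1$ offers $+v_k$ or $-v_k$, with reward $0$. Let $c_kv_k$ be the algorithm's expected consumption in that round. Choose $s_k\in\{\pm1\}$ with $s_kc_k\ge0$. Round $2k$ offers $s_kv_k$, with reward $1$. Let $r_k$ be the probability that the algorithm accepts it. These quantities are deterministic, so the sequence is fixed in advance.

In hindsight, playing $-s_kv_k$ and then $s_kv_k$ collects all $T/2$ rewards and keeps cumulative consumption in $[-1,1]^4$. For the algorithm,
$$\|\bar y_k\|_2^2=\|\bar y_{k-1}\|_2^2+(|c_k|+r_k)^2\ge\|\bar y_{k-1}\|_2^2+r_k^2.$$
Hence $\sum_kr_k^2\le2B^2$. By Cauchy–Schwarz, $\mathbb E[\mathtt{Rew}]=\sum_{k\le T/2}r_k\le B\sqrt T$. ∎
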